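# The Price of Confidence in Randomly Stopped Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online imitation learning (IL) with strongly convex losses is fast on average: by stopping at a random time, LOKI obtains a policy with expected excess loss $\tilde O(1/N)$ from $N$ rollouts. However, the excess can be negative, so this bound says little about the one policy that is drawn. In this paper, we show that no algorithm can make the guarantee hold with high probability. In terms of the problem's stability constant $\kappa$, the minimax high-probability rate is $\tilde\Theta(1/N)$ for $\kappa\le1$ and $\tilde\Theta\big(1/N+\min\{\kappa-1,1\}^2/\sqrt N\big)$ for $\kappa>1$. The lower bound uses MDPs with $O(\log N)$ states, and it allows validation and reinforcement learning. We then determine how often a fast learner must fail. If the imitation gradient has condition number $\beta$, the optimal failure probability is a power of $1/N$ whose exponent is of order $1/\beta$, up to a factor $\log\beta$.

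## 1 INTRODUCTION

Online IL produces a sequence of policies whose *average* loss is small (Ross et al., 2011; Ross and Bagnell, 2014). To deploy the result, or to improve it by reinforcement learning (RL), one needs a single policy. The last iterate is unreliable: it can diverge when a stability constant $\kappa$, which measures how strongly the state distribution reacts to the policy, exceeds one (Cheng and Boots, 2018). Finding the best iterate by validation takes many extra rollouts.

LOKI (Cheng et al., 2018) avoids both problems by switching from IL to RL at a random time. For every $\kappa$, its expected excess loss at the switch is $\tilde O(1/N)$. In stochastic strongly convex optimization, such a bound also holds with high probability at the cost of a logarithm (Kakade and Tewari, 2008). It is natural to expect the same here, perhaps with a better stopping rule.

We prove that this is impossible, and we give algorithms that match the lower bound in two senses (Table 1). The first attains the optimal rate at high confidence for every $\kappa$. The second keeps the fast rate and attains nearly the optimal exponent in its failure probability. Like LOKI's bound, both guarantees are free of the dimension.

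**Table 1: Excess Loss of a Single Policy after $N$ Rollouts**

| Guarantee | Regime | Excess loss | Source |
|---|---|---|---|
| In expectation | any $\kappa$ | $\tilde O(1/N)$ | Cheng et al. (2018) |
| High probability | $\kappa\le1$ | $\tilde\Theta(1/N)$ | Corollary 1 |
| High probability | $\kappa>1$ | $\tilde\Theta(1/N+\min\{\kappa-1,1\}^2/\sqrt N)$ | Corollary 1 |
| Probability $0.9$ | $\kappa\ge C\log N$ | $\tilde\Theta(1/\sqrt N)$ | Theorems 1, 2 |
| Probability $0.9$ | fixed $\beta$ | $\tilde O(1/N)$ | Theorem 3 |

## 2 PROBLEM DEFINITION

We use the setting of Cheng et al. (2018), with the Euclidean norm. Policies $\pi_\theta$ are indexed by a compact convex set $\Theta\subset\mathbb R^k$. Let $J$ be the $\gamma$-discounted cost, $d_\theta$ the normalized discounted state distribution of $\pi_\theta$, and $\pi^*$ the expert. A surrogate loss $\tilde c$ bounds the expert's advantage function through $C_{\pi^*}\mathbb E_\pi[\tilde c]\ge\mathbb E_\pi[A_{\pi^*}]$. Define

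$$F(\theta',\theta)=\mathbb E_{d_{\theta'}}\mathbb E_{\pi_\theta}[\tilde c],\qquad v(\theta)=F(\theta,\theta),\qquad g(\theta)=\nabla_2F(\theta,\theta).$$

Here $v$ is the on-policy loss and $g$ is the imitation gradient.

LOKI's benchmark $\epsilon_{\rm class}$ is the supremum of $\min_\theta\sum_nw_nF(\theta_n,\theta)$ over finite sequences $\theta_n$ and convex weights $w_n$. We define the *excess loss* as $\mathcal E(\theta)=v(\theta)-\epsilon_{\rm class}$. The performance difference lemma gives

$$J(\pi_\theta)\le J(\pi^*)+\frac{C_{\pi^*}}{1-\gamma}\big(\epsilon_{\rm class}+\mathcal E(\theta)\big).\tag{1}$$

We scale the loss so that its strong convexity modulus is one.

**Assumption 1.** Each $F(\theta',\cdot)$ is continuously differentiable and $1$-strongly convex. A rollout of $\pi_{\theta'}$ gives, for any chosen $\theta$, an unbiased estimate of $\nabla_2F(\theta',\theta)$ of norm at most $G$. It also gives an unbiased estimate of $v(\theta')$ in a fixed interval of length $B$.

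Following Cheng and Boots (2018), a problem has *stability constant* $\kappa\in[0,\infty]$ if $\nabla_2F$ is $\kappa$-Lipschitz in its first argument. We write $\eta=\min\{(\kappa-1)_+,1\}$.

Assumption 1 implies $\operatorname{diam}\Theta\le2G$. By the minimax theorem (Fan, 1953), $\epsilon_{\rm class}=\min_u\sup_{\theta'}F(\theta',u)$. If $u^*$ is a minimizer, then

$$\mathcal E(\theta)\le F(\theta,\theta)-F(\theta,u^*)\le\langle g(\theta),\theta-u^*\rangle-\tfrac12\|\theta-u^*\|^2\le G^2/2.\tag{2}$$

A *learner* knows the problem constants, performs $N$ adaptively chosen rollouts, and returns one $\hat\theta\in\Theta$. It may be randomized. Below, $C$ and $c_0$ denote large and small positive absolute constants, which may differ between statements.

## 3 THE LIMIT OF RANDOM STOPPING

Our lower bound holds even if the learner knows the expert and the cost function, rolls out arbitrary policies, and observes whole trajectories. The proof is in Appendix A.

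**Theorem 1.** *Let $\gamma\in[\frac12,1)$, $\kappa>1$ and $N\ge C$. There is a family of problems with $O(\log N)$ states and parameters, stability constant $\kappa$, $G=2$ and $B=3$, such that every learner satisfies, on some member,*

$$\Pr\Big[\mathcal E(\hat\theta)\ge\frac{c_0\eta^2}{\sqrt N}\Big]\ \ge\ c_0\Big(1-\frac1\kappa\Big)^{C\log N}.$$

*If $\kappa\ge C\log N$, the probability is at least $1/5$. In these problems $\tilde c=A_{\pi^*}$ is the squared loss, $g$ is $(\kappa+1)$-Lipschitz, and (1) is an equality.*

Because (1) is an equality, the theorem concerns the true cost $J$. Rollouts spent on validation or on RL count toward $N$, so neither repairs the guarantee. For $\kappa\ge 2$ the theorem also gives $\mathbb E[\mathcal E(\hat\theta)_+]\ge c_0N^{-1/2-C/\kappa}$. Hence, when $\kappa$ is large, LOKI's $1/N$ rate arises from cancellation between lucky and unlucky runs.

The construction blocks two routes to a good policy. The first is to find a near-zero of $g$, which is good by (2). We hide all such points at the end of a long random path inside a ball of radius about $N^{-1/4}$. The second is to compare losses within that ball. We make the losses depend on a hidden comparator only at order $N^{-1/2}$, which $N$ rollouts cannot resolve. The path fits into $O(\log N)$ dimensions, so whichever policy is returned, a polynomial fraction of the comparators beat it.

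## 4 MATCHING ALGORITHMS

### 4.1 HIGH CONFIDENCE

Algorithm 1 uses two subroutines. SGD$(V,\mu)$ takes $n$ projected steps $\theta_{t+1}=\operatorname{proj}_\Theta(\theta_t-\hat V_t/(\mu t))$, where $\hat V_t$ is an unbiased estimate of $V(\theta_t)$. SELECT$(\nu)$ uses noisy losses to return a point with $v\le\mathbb E_\nu v+\omega$, where $\omega=\tilde O(B/\sqrt N)$. Appendix B specifies $n$, $\omega$ and the absolute constant $\lambda_*$.

> **Algorithm 1: Regularize-or-Validate**
>
> **Parameters:** $\lambda=\max\{2\eta,n^{-1/2}\}$, $\lambda_j=2^j\lambda$, $I=\min\{j\ge 0:\lambda_j\ge1\}$.
>
> 1. Run SGD$(g,\frac14)$. Let $\nu_0$ be uniform on its iterates, with mean $y_0$.
> 2. If $\lambda>\lambda_*$, return SELECT$(\nu_0)$.
> 3. For $j=0,\dots,I$, let $y_{j+1}$ be the mean iterate of SGD$(V_j,\lambda_j/4)$, where $V_j(\theta)=g(\theta)+\sum_{i\le j}\lambda_i(\theta-y_i)$.
> 4. Let $\tilde\theta$ be the mean iterate of SGD$(\nabla_2F(y_{I+1},\cdot),\frac14)$.
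> 5. If $\|y_{I+1}-y_0\|^2\le64\omega$, return $\tilde\theta$. Otherwise return SELECT$(\frac12\nu_0+\frac12\delta_{\tilde\theta})$.

If Step 3 moves only a short distance, the regularization introduces little bias. If it moves far, then some candidate beats $\epsilon_{\rm class}$ by a margin that pays for the validation error.

**Theorem 2.** *Let Assumption 1 hold, $N\ge2$ and $\alpha\le\frac12$. Algorithm 1 uses at most $N$ rollouts, and with probability at least $1-\alpha$,*

$$\mathcal E(\hat\theta)\le C\Big(\frac{G^2\log^4(N/\alpha)}N+\frac{\eta^2B\log^{3/2}(N/\alpha)}{\sqrt N}\Big).$$

**Corollary 1.** *Let $G=2$, $B=3$ and $\alpha=\exp(-C\log^2N)$. Uniformly in $\kappa\in[0,\infty]$, the smallest excess that a learner can guarantee with probability $1-\alpha$ is*

$$\tilde\Theta\big(1/N+\eta^2/\sqrt N\big).$$

*For fixed $\kappa$, the same holds with $\alpha=N^{-p}$ for every sufficiently large constant $p$.*

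Thus the fast rate survives up to $\kappa=1+\tilde\Theta(N^{-1/4})$ and no further.

### 4.2 MODERATE CONFIDENCE

For fixed $\kappa$, the failure probability in Theorem 1 decays polynomially in $N$. The next result shows that this decay is real. Its proof is in Appendix C.

**Theorem 3.** *Let Assumption 1 hold and let $g$ be $\beta$-Lipschitz, with $\beta\ge2$. Let $0<\delta\le G^2$, $\alpha\le\frac12$ and $\ell=\log(eG^2/\delta)$. There is a learner that uses only stochastic imitation gradients, at most*

$$\frac{G^2}\delta\Big(\frac\ell\alpha\Big)^{C\beta\log\beta}$$

*of them, and produces $\theta_1,\dots,\theta_m$ with $\Pr[\mathcal E(\theta_K)>\delta]\le\alpha$ for a uniformly random index $K$.*

So random stopping works at any fixed confidence, without validation, if the policy sequence is designed for it.

**Corollary 2.** *Fix $\beta\ge3$ and $q\in(\frac12,1)$. Consider problems with $G=2$, $B=3$ and $\beta$-Lipschitz $g$. For all large $N$,*

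$$N^{-C/\beta}\ \le\ \inf_{\rm learners}\ \sup_{\rm problems}\ \Pr\big[\mathcal E(\hat\theta)>N^{-q}\big]\ \le\ N^{-c_0(1-q)/(\beta\log\beta)}.$$

## 5 RELATED WORK

The closest result in IL is due to Cheng and Boots (2018). They introduced the stability constant and proved a tight $N^{2(\kappa-1)}$ bound for the last iterate of AggreVaTe. Their lower bound concerns one algorithm, whereas Theorem 1 covers all learners.

The same structure appears in performative prediction (Perdomo et al., 2020). Below the contraction threshold, stochastic gradients converge at rate $1/N$ (Mendler-Dünner et al., 2020). Above it, *mixtures* of iterates retain fast rates (Farina and Perdomo, 2026), while finding a single stable point is PPAD-hard and needs exponentially many queries (Anagnostides et al., 2026). That hardness does not apply to our goal, which is easier: with exact loss values, the best iterate already has excess $\tilde O(1/N)$. Theorem 1 therefore needs fixed-point hardness and noise together. The role of the noise resembles that in derivative-free optimization (Shamir, 2013).

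Audibert (2007) found a gap between expectation and deviation for progressive mixtures. There, a different estimator removes the gap. Here, no learner does.

Several of our tools are borrowed. Lemma 1 is a short variant of the hidden-path constructions of Hirsch et al. (1989), Babichenko (2016) and Rubinstein (2016), with geometry suggested by Lin and Sternfeld (1985). Anagnostides et al. (2026) also damp a hard map toward the identity. Step 3 of Algorithm 1 is recursive regularization (Allen-Zhu, 2018; Chen and Luo, 2024), and SELECT uses a Hyperband-like schedule (Li et al., 2018). Appendix C uses multiplicative weights over experts indexed by subsequences (Ben-David et al., 2009) and an optimistic regret bound (Rakhlin and Sridharan, 2013).

## 6 CONCLUSION

Beyond the stability threshold, the fast rate of randomly stopped IL cannot be made reliable. We determined the high-probability rate up to logarithms, and the failure exponent up to a factor $\log\beta$, which remains open.

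The lower bound concerns a single policy in the class, which is what an RL phase needs as its starting point. It does not cover redrawing an iterate in every episode, and its hard instances use deterministic policies. Theorem 3 bounds rollouts but not computation, and we have not optimized any constants.

## A Proof of Section 3

### A.1 A Hidden Fixed Point

**Lemma 1.** *For some $k=O(\log N)$ there is a random $C$-Lipschitz map $f$ from $\mathbb R^k$ to its unit ball with the following property. Any algorithm that makes $N$ evaluations of $f$ and outputs $x$ has $\|f(x)-x\|\ge0.05$ with probability at least $0.99$.*

*Proof.* Let $M=3N+2$. Fix a set $\mathcal C$ of $200(N+1)M$ unit vectors, called codewords, whose pairwise inner products are at most $0.01$ in absolute value. By Hoeffding's inequality, normalized random sign vectors give such a set with $k=O(\log N)$.

Draw distinct codewords $z_0,\dots,z_M$ uniformly. Let $z(t)$ interpolate them linearly on $[0,M]$ and be constant beyond each end. Let $\Gamma$ be the resulting path and $D(x)=\operatorname{dist}(x,\Gamma)$.

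A point $y\in[z_i,z_{i+1}]$ has $\|y\|^2\ge0.495$, and $|\langle y,y'\rangle|\le0.01$ for every convex combination $y'$ of the other codewords. Therefore:

- (a) $y$ is within $0.72$ of $z_i$ or $z_{i+1}$, and at least $1.21$ from every other codeword.
- (b) $\|y-y'\|\ge\langle y,y-y'\rangle\ge0.48$ for every such $y'$.

*The map.* Where $D(x)<0.2$, put $w_j(x)=(1-\|x-z_j\|)_+$ and $t(x)=\sum_jjw_j/\sum_jw_j$. By (a), within distance $0.2$ of $[z_i,z_{i+1}]$ only $w_i$ and $w_{i+1}$ can be nonzero, and their sum is at least $0.08$. On that neighborhood, $t$ is $O(1)$-Lipschitz with values in $[i,i+1]$.

Let $\psi$ decrease linearly from $2$ to $-2$ on $[0.05,0.1]$, and let $\phi$ decrease linearly from $1$ to $0$ on $[0.1,0.15]$. Extend both continuously by constants. Define

$$f(x)=z_0+\phi(D(x))\,\Big[z\big(t(x)+\psi(D(x))\big)-z_0\Big],$$

which means $f(x)=z_0$ when $D(x)\ge0.15$. This map is locally Lipschitz with an absolute constant, hence globally so.

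*Displacement.* Let $y\in[z_i,z_{i+1}]$ be a point of $\Gamma$ nearest to $x$.

- If $D(x)<0.05$ and $i\le M-2$, then $f(x)$ is a convex combination of vertices after $z_{i+1}$. By (b), $\|f(x)-x\|\ge0.43$.
- If $0.1<D(x)<0.15$ and $t(x)>3$, then $i\ge3$ and $f(x)\in\operatorname{conv}\{z_0,z_{i-2},z_{i-1}\}$. By (b), $\|f(x)-x\|\ge0.33$.
- In every other case with $D(x)\ge0.05$, we have $f(x)\in\Gamma$, so $\|f(x)-x\|\ge0.05$.

Hence the displacement is below $0.05$ only if the codeword nearest to $x$ is $z_{M-1}$ or $z_M$.

*Hiding.* Break ties between nearest codewords by a fixed order. By (a), if the codeword nearest to $x$ is off the path, then $f(x)=z_0$. If it is $z_j$, then $f(x)$ is determined by $z_0,\dots,z_{j+3}$.

Treat the output as query $N+1$, and reveal $z_0,\dots,z_{3(n-1)}$ before query $n$. Call a query *lucky* if its nearest codeword is an unrevealed vertex. Until a query is lucky, all answers are determined by the vertices revealed before the next query.

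Condition on the revealed vertices, the algorithm's randomness and no earlier luck. The remaining vertices are then uniform among at least $|\mathcal C|-M-N-1\ge100(N+1)M$ codewords. So some query is lucky with probability at most $0.01$. Since $3N<M-1$, the last two vertices are never revealed. ∎

### A.2 A Hidden Comparator

**Lemma 2.** *Let $\iota=a/(1+a)$, and suppose that either*

- *(i) $0<a\le k$ and $p=\frac34(1+160/a)^{-k}$, or*
- *(ii) $a=10^4k$ and $p=0.47$.*

*There is a radius $R\le\sqrt{a+5}$ with the following property. Let $w$ be uniform on the ball of radius $R$ about the origin. For every $m$ with $\|m\|\le1+a$ there is an event $\mathcal A_m$ of probability at least $p$ on which*

$$\|w-m\|^2\le a^2-0.4\,a\iota.$$

*Moreover, $\mathbb E[\langle w,e\rangle^2\mid\mathcal A_m]\le C$ for all unit vectors $e$.*

*Proof.* Write $m=\|m\|e_m$ with $e_m$ a unit vector. A uniform point of the unit ball has second moment at most $1/k$ in each direction, and its one-dimensional marginals have density at most $\sqrt k$.

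(i) Let $\rho^2=a\iota/64$ and $R^2=\rho^2+5$, so that $\rho/\sqrt k\le1/8$. Put $m'=(1-\iota^2)m$. Then $\|m'\|\le2$ and $\|m-m'\|\le a\iota$. Define

$$\mathcal A_m=\{m'+\rho x:\ \|x\|\le1,\ |\langle x,e_m\rangle|\le2/\sqrt k\}.$$

On this set, $\|w\|^2\le4+1+\rho^2=R^2$ and $\|w-m\|^2\le a^2\iota^2+a\iota/2+a\iota/64$. The distance bound follows because $a^2\iota^2=a^2-a\iota(1+\iota)$.

By Chebyshev's inequality, the set has probability at least $\frac34(\rho/R)^k=\frac34(1+320/(a\iota))^{-k/2}\ge p$. The conditional second moment is at most $8+8\rho^2/(3k)\le9$.

(ii) Let $R^2=a$ and $\mathcal A_m=\{\langle w,e_m\rangle\ge3\}$. Its probability is at least $\frac12-3\sqrt{k/a}=0.47$. On it, $\|w-m\|^2\le a+\|m\|^2-6\|m\|\le a^2-a$. The conditional second moment is at most $a/(0.47k)$. ∎

### A.3 Proof of Theorem 1

Let $P$ be the projection onto the unit ball, and define

$$W(x)=P\big(20(Px-f(Px))\big),\qquad S(x)=Px-aW(x).$$

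The map $W$ is $\Lambda$-Lipschitz for an absolute constant $\Lambda\ge1$. If $\kappa\ge1+10^4\Lambda k$, take $a=10^4k$. Otherwise take $a=\min\{(\kappa-1)/\Lambda,k\}$. In both cases Lemma 2 applies, $S$ is $\kappa$-Lipschitz, $\|S\|\le1+a$ and $\iota\ge\eta/(2\Lambda)$.

Since $f$ takes values in the unit ball, $\langle W(x),x-Px\rangle\ge0$. Hence

$$\|f(Px)-Px\|\ge0.05\quad\Longrightarrow\quad\|x-S(x)\|\ge a.\tag{3}$$

**The MDP.** Draw $w$ as in Lemma 2, independently of $f$. For a small absolute constant $c_1$, set

$$r^2=\frac{c_1}{(1+a)\sqrt N},\qquad u=rw,\qquad T(\theta)=rS(\theta/r),\qquad h(\theta)=\frac4\gamma\langle u,T(\theta)\rangle.$$

Because $a,k=O(\log N)$, for large $N$ we have $\|u\|\le1$, $\|T\|\le\gamma/k$ and $|h|\le\frac12$.

States and actions lie in $\mathbb R^{k+1}$. The initial state is $0$. The other states are the pairs $(\xi,y)$ with $\xi\in\{\pm e_1,\dots,\pm e_k\}$ and $y\in\{0,1\}$, and they are absorbing. From state $0$, an action whose first $k$ coordinates are $\theta$ leads to independent $\xi$ and $y$ with

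$$\Pr[\xi=\pm e_i]=\frac1{2k}\pm\frac{T_i(\theta)}{2\gamma},\qquad\Pr[y=1]=\frac{1+h(\theta)}2.$$

The cost $c$ is half the squared distance between the action and the state. The expert $\pi^*(s)=s$ has zero cost, so $A_{\pi^*}=c$. Taking $\tilde c=c$ and $C_{\pi^*}=1$ makes (1) an equality.

Let $\Theta$ be the unit ball and $\pi_\theta(s)=(\theta,0)$. The distribution $d_{\theta'}$ gives weight $1-\gamma$ to state $0$ and weight $\gamma$ to the next state. Therefore

$$F(\theta',\theta)=\tfrac12\|\theta\|^2-\langle\theta-u,T(\theta')\rangle+\tfrac34\gamma.$$

Assumption 1 holds with $G=2$ and $B=3$. The stability constant is $\kappa$, and $g(\theta)=\theta-T(\theta)$. Since $F(\theta',u)$ does not depend on $\theta'$, it bounds $\epsilon_{\rm class}$ from above. Thus

$$\mathcal E(\theta)\ge F(\theta,\theta)-F(\theta,u)=\tfrac12\|\theta-T(\theta)\|^2-\tfrac12\|u-T(\theta)\|^2.$$

Let $\hat x=\hat\theta/r$, and let $\mathcal B$ be the event that $\|\hat x-S(\hat x)\|\ge a$ and $w\in\mathcal A_{S(\hat x)}$. On $\mathcal B$,

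$$\mathcal E(\hat\theta)\ge0.2\,r^2a\iota=0.2\,c_1\iota^2/\sqrt N\ge c_0\eta^2/\sqrt N.$$

**Change of measure.** Rollout $n$ reveals nothing beyond its absorbing state $(\xi_n,y_n)$. Let $Y_n=2y_n-1$, and let $h_n$ be the value of $h$ at its first action.

Write $\mathbb E_0$ for the experiment in which every $y_n$ is replaced by a fair coin. In that experiment, $w$ is independent of $f$ and the transcript, and the learner can be simulated with $N$ evaluations of $f$. By Lemma 1 and (3), $\|\hat x-S(\hat x)\|\ge a$ with probability at least $0.99$.

Now condition on $f$ and the transcript, including $\hat\theta$. Each $h_n$ is a fixed linear function of $w$ with norm at most $8c_1/\sqrt N$. By Lemma 2, $\sum_nh_n^2$ has mean at most $64c_1^2C\le0.01$ given $\mathcal A_{S(\hat x)}$. Jensen's inequality then gives

$$\mathbb E_0\big[\mathbf 1_{\mathcal B}\,e^{-\sum_nh_n^2}\big]\ge0.99^2p.$$

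Let $Z_\pm=\prod_n(1\pm Y_nh_n)$. The true experiment has density $Z_+$. Also $\mathbb E_0Z_-=1$ and $Z_+Z_-=\prod_n(1-h_n^2)\ge e^{-2\sum_nh_n^2}$. By Cauchy–Schwarz,

$$\Pr[\mathcal B]=\mathbb E_0[\mathbf 1_{\mathcal B}Z_+]\,\mathbb E_0[Z_-]\ge\Big(\mathbb E_0\big[\mathbf 1_{\mathcal B}\sqrt{Z_+Z_-}\big]\Big)^2\ge0.96\,p^2.$$

Some fixed pair $(f,w)$ attains this average. If $a=10^4k$, the bound exceeds $1/5$. If $a=k$, it is at least an absolute constant. Otherwise $a=(\kappa-1)/\Lambda$, and Bernoulli's inequality gives $1+160/a\le(1-1/\kappa)^{-160\Lambda}$. As $k=O(\log N)$, the theorem follows. ∎

## B Proof of Section 4.1

Let $L=\lceil C\log(N/\alpha)\rceil$, $n=\lfloor N/(2L+6)\rfloor$ and $\varepsilon^2=G^2L/n$. If $n$ is below an absolute constant, Theorem 2 follows from (2), so assume otherwise. Then $\varepsilon^2=O(G^2L^2/N)$.

### B.1 The Subroutines

**Lemma 3.** *Suppose $\|\hat V_t\|\le H$, and fix $x\in\Theta$. With probability at least $1-e^{-L}$, the iterates of SGD$(V,\mu)$ satisfy*

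$$\frac1n\sum_t\Big(\langle V(\theta_t),\theta_t-x\rangle-\mu\|\theta_t-x\|^2\Big)\le\frac{2H^2L}{\mu n}.$$

*Proof.* Let $D_t=\|\theta_t-x\|$. A projected step gives $\langle\hat V_t,\theta_t-x\rangle\le\frac{\mu t}2(D_t^2-D_{t+1}^2)+\frac{H^2}{2\mu t}$. These terms sum to at most $\frac\mu2\sum_tD_t^2+\frac{H^2L}{2\mu}$.

Apply Hoeffding's lemma conditionally with parameter $\mu/H^2$, and then Markov's inequality. With probability at least $1-e^{-L}$, this gives $\sum_t\langle V(\theta_t)-\hat V_t,\theta_t-x\rangle\le\frac\mu2\sum_tD_t^2+\frac{H^2L}\mu$. Add the two bounds. ∎

**Lemma 4.** *Given a finitely supported $\nu$, one can use at most $N/2$ rollouts to find, with probability at least $1-\alpha/2$, a point with $v(\hat\theta)\le\mathbb E_\nu v+\omega$. Here $\omega=CBL^{3/2}/\sqrt N$.*

*Proof.* Shift the losses into $[0,B]$. Let $M$ be the largest power of two with $ML^3\le N/2$. If there is no such $M\ge2$, then $\omega\ge B$ and any point works.

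For $j=1,\dots,\log_2M$, draw $2^jL$ points from $\nu$ and evaluate each with $2^{-j}ML$ rollouts. Let $b_j=B\sqrt{2^j/M}$. Return the point that minimizes its empirical loss plus its $b_j$.

Let $q_j$ be the lower $2^{-j}$-quantile of $v$ under $\nu$. Except with probability $2Ne^{-2L}+Le^{-L}\le\alpha/2$, every estimate is accurate to its $b_j$, and every level $j$ contains a point with $v\le q_j$. Then $v(\hat\theta)\le q_j+2b_j$ for all $j$.

Multiply by $2^{-j}$ and sum. Integrating the quantile function gives $\sum_j2^{-j}q_j\le\mathbb E_\nu v$. Hence $(1-1/M)\,v(\hat\theta)\le\mathbb E_\nu v+5B/\sqrt M$, which proves the claim. ∎

### B.2 Proof of Theorem 2

There are at most $L+3$ runs of SGD, so the budget is respected. Each comparator below is determined before its run begins. Thus all our uses of Lemmas 3 and 4 succeed together with probability at least $1-\alpha$.

Lemma 3 with $x=u^*$, together with (2) and convexity, gives

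$$\mathbb E_{\nu_0}\mathcal E\le8\varepsilon^2-\tfrac14\|y_0-u^*\|^2.\tag{4}$$

If Step 2 returns, then $\eta>\lambda_*/2$ because $n$ is large, and the bound $8\varepsilon^2+\omega$ suffices. Assume from now on that $\lambda\le\lambda_*\le\frac12$, so $\kappa\le2$.

**Step 3.** The field $g$ is continuous, and $\langle g(x)-g(y),x-y\rangle\ge-\eta\|x-y\|^2$. Hence $V_j$ is $(\lambda_j/2)$-strongly monotone. Its estimates have norm at most $9G$, since $\sum_{i\le I}\lambda_i<4$.

Let $x_j\in\Theta$ solve $\langle V_j(x_j),z-x_j\rangle\ge0$ for all $z\in\Theta$. Lemma 3 gives $\|y_{j+1}-x_j\|=O(\varepsilon/\lambda_j)$. The inequalities defining $x_j$ and $x_{j-1}$ give

$$\tfrac{\lambda_j}2\|x_{j-1}-x_j\|^2\le\langle V_j(x_{j-1}),x_{j-1}-x_j\rangle\le\lambda_j\langle x_{j-1}-y_j,x_{j-1}-x_j\rangle.$$

So $\|x_j-x_{j-1}\|=O(\varepsilon/\lambda_j)$. Summing a geometric series, $\|x_I-y_i\|=O(\varepsilon/\lambda_i)$ for $1\le i\le I+1$.

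Write $x=x_I$, $y=y_{I+1}$, $R=\|y-y_0\|$ and $b=\|V_I(x)-g(x)\|$. Then $\|x-y\|=O(\varepsilon)$ and $b\le\lambda R+O(L\varepsilon)$. By the definition of $x$ and strong convexity,

$$F(x,z)-F(x,x)\ge\tfrac12\|z-x\|^2-b\|z-x\|\qquad\text{for all }z\in\Theta.\tag{5}$$

**Step 4.** Since $\kappa\le2$, the function $F(z,\cdot)-F(z',\cdot)$ is $2\|z-z'\|$-Lipschitz. Let $d=\|\tilde\theta-x\|$. Lemma 3 and convexity give $F(y,\tilde\theta)-F(y,x)\le8\varepsilon^2-d^2/4$. Therefore

$$F(x,\tilde\theta)-F(x,x)\le8\varepsilon^2-d^2/4+2\|x-y\|d\le O(\varepsilon^2).$$

By (5), $d=O(b+\varepsilon)$. Using (2) and then (5) at $z=u^*$,

$$\mathcal E(\tilde\theta)\le F(x,\tilde\theta)-F(x,u^*)+2d\,(d+\|x-u^*\|)\le O(b^2+\varepsilon^2)-\tfrac14\|x-u^*\|^2.$$

Hence, for an absolute constant $C_0\ge1$ that does not depend on $\lambda_*$,

$$\mathcal E(\tilde\theta)\le C_0(\lambda^2R^2+L^2\varepsilon^2)-\tfrac18\|y-u^*\|^2.\tag{6}$$

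Set $\lambda_*^2=1/(32C_0)$.

**Step 5.** If $R^2\le64\omega$, then $\lambda^2R^2\le256\eta^2\omega+4G^2/n$, and (6) proves the theorem.

Otherwise, average (4) and (6), using $\|y-u^*\|^2+\|y_0-u^*\|^2\ge R^2/2$. The mixture passed to SELECT has mean excess at most $O(L^2\varepsilon^2)-R^2/64\le O(L^2\varepsilon^2)-\omega$. By Lemma 4, $\mathcal E(\hat\theta)\le O(L^2\varepsilon^2)$. ∎

### B.3 Proof of Corollary 1

Theorem 2 gives the upper bound.

For the $1/N$ lower bound, use the MDP of Appendix A.3 with $k=1$, $h=0$ and $T\equiv\pm1/(10\sqrt N)$. Its stability constant is zero, and $\mathcal E(\theta)=\frac12(\theta-T)^2$. The two transcript laws have KL divergence at most $0.12$. By Pinsker's inequality, the learner misses the sign of $T$ with probability at least $1/4$ on one of them, and then $\mathcal E\ge1/(200N)$.

This matches the upper bound when $\eta\le N^{-1/4}$. Otherwise $1-1/\kappa\ge N^{-1/4}/2$, and the probability in Theorem 1 exceeds $\exp(-C\log^2N)$. For fixed $\kappa>1$, it exceeds a fixed power of $1/N$. ∎

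## C Proof of Section 4.2

Let $\tau=1/200$ and $\zeta=\tau\sqrt\delta/16$. We first assume access to evaluations $\hat g$ with $\|\hat g-g\|\le\zeta$, and count rollouts at the end. Say that $x$ *passes* $\theta$ if

$$\langle\hat g(\theta),\theta-x\rangle\le\tau\big(\|\theta-x\|^2+\delta\big),$$

and that it *fails* otherwise. We first find a point passed by most of a given distribution. We then choose the distributions so that few of the resulting points have excess above $\delta$.

### C.1 Satisfying Most Comparators

For a distribution $\rho$, let $\operatorname{Var}\rho$ be its mean squared distance from its mean.

**Lemma 5.** *Consider a family of distributions with $\operatorname{Var}\rho\le r^2$ and $\mathrm{KL}(\rho\|\rho_0)\le b$ for a common $\rho_0$. For $0<\epsilon\le r$, the family splits into at most $4\exp(Cbr^2/\epsilon^2)$ parts, in each of which the means have diameter at most $\epsilon$.*

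*Proof.* Take $M$ members whose means are more than $\epsilon/2$ apart. By Chebyshev's inequality, the average of $q=\lceil32r^2/\epsilon^2\rceil$ samples identifies the member with probability at least $1/2$. Fano's inequality gives $\frac12\log M\le qb+\log2$. Choose a maximal such set, and assign each member of the family to the nearest mean in it. ∎

**Lemma 6.** *Let $\nu$ be finitely supported on $\Theta$ and let $\alpha'\le\frac12$. With $\ell^2(1/\alpha')^{O(\beta\log\beta)}$ evaluations of $\hat g$, one can find $\theta$ such that $\nu\{x\text{ fails }\theta\}\le\alpha'$.*

*Proof.* Let $L=(4/\tau)\log(1/\alpha')$. To a triple $(\theta,w,\lambda)$ with $\theta\in\Theta$, $\|w\|\le G$ and $\lambda\ge0$, associate

$$H(x)=\langle w,x-\theta\rangle+\tfrac\tau2\|x-\theta\|^2,\qquad\rho\propto\nu\,e^{-\lambda H},\qquad r^2=\operatorname{Var}\rho+\delta,\qquad b=\mathrm{KL}(\rho\|\nu).$$

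Call the triple *balanced* if $\rho$ has mean $\theta$ and $\lambda r^2+b=L$. The set of balanced triples is known without evaluating $\hat g$.

*Some balanced triple has $w=g(\theta)$.* With $w=g(\theta)$, the map $(\theta,\lambda)\mapsto(\operatorname{mean}\rho,\ (L-b)_+/r^2)$ is continuous from $\Theta\times[0,L/\delta]$ to itself. By Brouwer's theorem it has a fixed point. There $b<L$, since $b\ge L$ would force $\lambda=0$ and hence $b=0$. We call this the *true* triple.

*Any balanced triple with $\|w-\hat g(\theta)\|\le\tau r/2$ gives a valid output.* We have

$$\log\mathbb E_\nu e^{-\lambda H}=-b-\lambda\mathbb E_\rho H=-b-\tfrac{\lambda\tau}2(r^2-\delta).$$

By Markov's inequality, $\nu\{H<\frac\tau4r^2-\frac\tau2\delta\}\le e^{-b-\lambda\tau r^2/4}\le\alpha'$. Every other $x$ passes, because

$$\langle\hat g(\theta),\theta-x\rangle\le\tfrac\tau2\|\theta-x\|^2-\tfrac\tau4r^2+\tfrac\tau2\delta+\tfrac\tau2r\|\theta-x\|\le\tau\big(\|\theta-x\|^2+\delta\big).$$

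*Comparing two balanced triples.* Since $\operatorname{diam}\Theta\le2G$, we have $\delta\le r^2\le5G^2$ and $b\le\lambda(\max_\Theta H-\min_\Theta H)\le3\lambda G^2$. Hence $L/(8G^2)\le\lambda\le L/\delta$.

Split the balanced triples into $O(\beta\ell^2)$ classes. Within a class we require $r\in[r_0,2r_0]$ for some $r_0\ge\sqrt\delta$, and $|1-\lambda/\lambda'|\le1/\beta$ for any two members. For two members,

$$\mathrm{KL}(\rho'\|\rho)=b'-b+\lambda(\mathbb E_{\rho'}-\mathbb E_\rho)H.$$

Add $\lambda/\lambda'$ times the same identity with the roles exchanged, whose left side is nonnegative. The function $H-H'$ is affine with gradient $w-w'+\tau(\theta'-\theta)$, and $0\le b,b'\le L$. Therefore

$$\mathrm{KL}(\rho'\|\rho)\le\frac L{r_0^2}\big(\|w-w'\|+\|\theta-\theta'\|\big)\|\theta-\theta'\|+\frac L\beta.\tag{7}$$

*The search.* A *cell of size $\epsilon$* is a subset of one class whose $\theta$'s have diameter at most $\epsilon$. By Lemma 5 with $\rho_0=\nu$, each class splits into $e^{O(L)}$ cells of size $r_0$.

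To process a nonempty cell, evaluate $\hat g$ at one of its points $\theta_0$. Discard the triples with $\|w-\hat g(\theta_0)\|>\beta\epsilon+\zeta$. The true triple is never discarded. If any triples survive, there are two cases.

- If $\beta\epsilon\le\tau r_0/16$, return any survivor. It is valid, since $\|w-\hat g(\theta)\|\le2\beta\epsilon+3\zeta\le\tau r/2$.
- Otherwise $\zeta<\beta\epsilon$, so any two survivors have $\|w-w'\|\le4\beta\epsilon$. Also $1/\beta=O(\beta\epsilon^2/r_0^2)$. Thus (7) is $O(L\beta\epsilon^2/r_0^2)$. By Lemma 5, the survivors split into $e^{O(L\beta)}$ cells of size $\epsilon/2$, which we process in turn.

The recursion has depth $O(\log\beta)$, and it returns because the true triple survives. It makes $\beta\ell^2e^{O(L\beta\log\beta)}$ evaluations. ∎

### C.2 Proof of Theorem 3

Consider the scales $D=\sqrt\delta,2\sqrt\delta,4\sqrt\delta,\dots$, up to the first one that is at least $2G$. There are $I=O(\ell)$ of them. Set

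$$n=\lceil(50\beta)^2\rceil,\qquad\mu=\frac1{3\beta\sqrt n},\qquad\alpha'=\frac\alpha{8I},\qquad m=\lceil(24nI/\alpha)^2\rceil.$$

Write $\hat g_j=\hat g(\theta_j)$.

**The learner.** A *tracker* is a pair $(D,S)$, where $D$ is a scale and $S\subset\{1,\dots,m\}$ has at most $n$ elements. Let $j_1<\dots<j_t$ be the elements of $S$ that precede round $j$. The tracker's position in round $j$ is

$$X_t=\operatorname{proj}_{\mathcal X}\Big(\theta_{j_1}-\mu\sum_{i\le t}\hat g_{j_i}\Big),\qquad\mathcal X=\{x\in\Theta:\|x-\theta_{j_1}\|\le D\}.$$

If $t=0$, its position is an arbitrary point of $\Theta$, chosen in advance.

All trackers start with weight one. In round $j$, obtain $\theta_j$ from Lemma 6, applied to the weighted distribution of positions. Then double the weight of every tracker whose position fails $\theta_j$. The total weight grows by a factor of at most $1+\alpha'$ per round. So each tracker fails in at most

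$$\log_2\big(I(m+1)^n\big)+2\alpha'm\tag{8}$$

rounds.

**Few rounds are bad.** Call $j$ *bad* if $\mathcal E(\theta_j)>\delta$. Its scale is the least $D\ge\|\theta_j-u^*\|$. Either $D=\sqrt\delta$ or $\|\theta_j-u^*\|>D/2$, so (2) gives

$$\langle\hat g_j,\theta_j-u^*\rangle\ge(\tfrac18-\tau)D^2.\tag{9}$$

Fix $D$, and build a set $S$ in increasing order. Insert the first bad round of scale $D$. Insert each later bad round of scale $D$ if the position defined by the current $S$ passes in that round. We claim that $S$ never reaches $n+1$ elements.

Suppose it does, with elements $j_1<\dots<j_{n+1}$. Then $u^*\in\mathcal X$ and $\|X_t-\theta_{j_{t+1}}\|\le3D$. Since $X_t$ passes $\theta_{j_{t+1}}$, (9) gives

$$\langle\hat g_{j_{t+1}},X_t-u^*\rangle\ge(\tfrac18-11\tau)D^2\ge D^2/16,\qquad t=1,\dots,n.\tag{10}$$

Let $e_t=\hat g_{j_{t+1}}-\hat g_{j_1}$, so $\|e_t\|\le3\beta D$. Define

$$\Psi_t(x)=\frac{\|x-\theta_{j_1}\|^2}{2\mu}+\sum_{i=1}^t\langle\hat g_{j_{i+1}},x\rangle.$$

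The point $X_t$ minimizes the $(1/\mu)$-strongly convex function $\Psi_t-\langle e_t,\cdot\rangle$ on $\mathcal X$. Hence

$$\min_{\mathcal X}\Psi_t\ge\Psi_t(X_t)-\tfrac\mu2\|e_t\|^2\ge\min_{\mathcal X}\Psi_{t-1}+\langle\hat g_{j_{t+1}},X_t\rangle-\tfrac\mu2\|e_t\|^2.$$

Sum over $t$ and use $\min_{\mathcal X}\Psi_n\le\Psi_n(u^*)$. This gives

$$\sum_{t=1}^n\langle\hat g_{j_{t+1}},X_t-u^*\rangle\le\frac{D^2}{2\mu}+\frac{9\mu n\beta^2D^2}2=3\beta\sqrt n\,D^2.$$

With (10) we get $\sqrt n\le48\beta$, contradicting the choice of $n$.

Therefore $(D,S)$ is a tracker, and it fails in every bad round of scale $D$ outside $S$. By (8) and $\log_2(m+1)\le2\sqrt m$, the total number of bad rounds is at most

$$I\big(3n\log_2(m+1)+2\alpha'm\big)\le\alpha m/2.$$

**Rollouts.** The learner makes at most $Q=(\ell/\alpha)^{O(\beta\log\beta)}$ evaluations, whether or not they are accurate. Compute each as the mean of $O(G^2\delta^{-1}\log(Q/\alpha))$ fresh imitation gradients. By the bounded differences inequality, all of them are $\zeta$-accurate with probability at least $1-\alpha/2$. On that event, a uniform $K$ is bad with probability at most $\alpha/2$. ∎

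### C.3 Proof of Corollary 2

For the lower bound, apply Theorem 1 with $\kappa=\beta-1$. Then $\eta=1$ and $1-1/\kappa\ge e^{-3/\beta}$, while $c_0/\sqrt N>N^{-q}$ for large $N$.

For the upper bound, apply Theorem 3 with $\delta=N^{-q}$ and $\alpha=N^{-(1-q)/(2C\beta\log\beta)}$. It uses at most $4N^{(1+q)/2}\ell^{C\beta\log\beta}$ rollouts, which is below $N$ for large $N$. ∎
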